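# Gradient Ascent for Active Exploration in Adversarially Drifting Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fixed-confidence sample complexity of Active Exploration when an adaptive adversary may change every arm at every round without changing the answer. If the adversary moves in a compact convex set $C$ of bandits, the optimal number of samples is $\sup_{\nu\in C}T^\star(\nu)\log(1/\delta)$ to first order. This is the cost of the hardest stationary bandit in $C$. A single gradient ascent algorithm attains it for all sets $C$ at once, in every problem with finitely many answers, closed sets of alternatives and a compact outcome space. For bounded rewards and convex answer sets it needs only linear optimization. For Gaussian arms drift can have a price, which we identify exactly.

## 1 Introduction

The cost of identifying a property of a bandit $\nu$ with confidence $1-\delta$ is governed by a characteristic time $T^\star(\nu)$. Its inverse is the value of a game between the agent and Nature (Chernoff, 1959; Garivier and Kaufmann, 2016). Ménard (2019) showed that online mirror ascent attains this cost for Gaussian arms and convex answer sets. Other iterative methods followed (Degenne et al., 2019; Wang et al., 2021), and Degenne and Serré (2026) treat very general reward models.

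In all these works the true bandit never moves. In applications the means often vary a great deal while the answer, such as the identity of the best arm, stays the same (Fiez et al., 2024). Two ingredients of Ménard's approach seem suited to this situation: convex answer sets are stable under averaging, and mirror ascent has guarantees against an adversary. We therefore ask what becomes of the characteristic time when Nature really plays at every round.

We prove that it survives in a strong form. Our algorithm is not told the set $C$ in which Nature moves, yet to first order it stops no later than an optimal algorithm facing the hardest fixed bandit of $C$. More precisely, each round contributes at least $1/T^\star$ of the *locally averaged* bandit towards the required total of $\log(1/\delta)$, up to an arbitrarily small loss.

The closest exact results concern two known convex hypotheses. They include the adversarial Chernoff–Stein lemma (Fangwei and Shiyi, 1996; Brandão et al., 2020), its version with a choice of inputs (Modak et al., 2023), and its sequential version (Modak et al., 2025). There, worst-case pairs of distributions determine the test in advance. With more answers no fixed allocation is optimal, even if $C$ is known (Section 1.3).

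For Best Arm Identification under drift, Allesiardo et al. (2017) and Fiez et al. (2024) analyze randomized elimination, and Zierahn et al. (2026) study a common adversarial shift with fixed gaps. Abbasi-Yadkori et al. (2018) show that robustness has a cost in the fixed-budget setting, where the target is the arm with the largest cumulative reward. To our knowledge, the optimal constant for general Active Exploration under drift was not known.

Two of our tools are borrowed. The first is testing by betting (Grünwald et al., 2024; Waudby-Smith and Ramdas, 2024), used with a choice of arms by Sandoval et al. (2026) and Degenne and Serré (2026). The second is opportunistic approachability, where one competes with the convex hull of the opponent's actual moves (Bernstein et al., 2014). Our use of blocks and nested learners follows that literature (Mannor et al., 2014; Marinov et al., 2026).

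Sections 1.1–1.3 give the model, the lower bound and the ideas. Section 2 contains the algorithm and the main theorem. Section 3 treats bounded and Gaussian rewards. The appendices complete the proofs.

**Notation.** There are $K\ge2$ arms, $\Sigma_K$ is the simplex and $\pi$ is its center. Outcomes lie in a compact metric space $\mathcal Y$. A bandit is a $K$-tuple of probability measures on $\mathcal Y$. The set $\mathcal M$ of bandits is convex under armwise mixing. It is compact for the distance $\operatorname{dist}(\nu,\lambda)=\max_aW_1(\nu_a,\lambda_a)$, where $W_1$ is the Wasserstein distance. This distance is jointly convex and metrizes weak convergence. For functions $u=(u_1,\dots,u_K)$ on $\mathcal Y$ we write
$$\langle u,\lambda\rangle=\sum_a\int u_a\,d\lambda_a .$$
The relative entropy is $\mathrm{KL}$, its Bernoulli version is $\mathrm{kl}$, and $0\cdot\infty=0$.

### 1.1 Problem description

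A problem consists of a set $\mathcal I$ of $p$ answers, $2\le p<\infty$, and of nonempty closed sets $\mathrm{Alt}_i\subset\mathcal M$. The set $\mathrm{Alt}_i$ contains the bandits for which answer $i$ is wrong. The bandits whose unique answer is $i$ form the set
$$\mathcal S_i=\Big(\bigcap_{k\ne i}\mathrm{Alt}_k\Big)\setminus \mathrm{Alt}_i .$$
If one starts from disjoint answer sets, as Ménard does, $\mathrm{Alt}_i$ is the closure of the union of the other sets. None of these sets has to be convex.

At round $t$, Nature chooses a bandit $\nu(t)$. It knows the algorithm and the whole past, and it may randomize. The agent does not see $\nu(t)$. It draws an arm $A_t$ using fresh randomness and observes $Y_t\sim\nu_{A_t}(t)$. At a stopping time $\tau_\delta$ it returns an answer $\hat\imath$. Nature *plays in $C$* if $\nu(t)\in C$ for all $t$.

An algorithm is **$\delta$-correct** if, for every strategy of Nature,
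$$\mathbb P\Big(\tau_\delta<\infty\ \text{ and }\ \operatorname{conv}\{\nu(1),\dots,\nu(\tau_\delta)\}\subset\mathrm{Alt}_{\hat\imath}\Big)\le\delta. \tag{1}$$
In particular, if Nature plays in a convex set $C\subset\mathcal S_i$, an answer other than $i$ is returned with probability at most $\delta$.

Convex hulls are unavoidable here. If Nature may play two bandits, it may toss a private coin between them, and the agent then faces their mixture.

### 1.2 Lower Bound

For $\nu\in\mathcal S_i$ and $C\subset\mathcal S_i$, define
$$T^\star(\nu)^{-1}=\sup_{w\in\Sigma_K}\ \inf_{\lambda\in\mathrm{Alt}_i}\ \sum_aw_a\mathrm{KL}(\nu_a,\lambda_a),\qquad T^\star(C)=\sup_{\nu\in C}T^\star(\nu). \tag{2}$$
If $C$ is compact then $T^\star(C)<\infty$, because $\sum_a\mathrm{KL}(\nu_a,\lambda_a)$ is positive and lower semicontinuous on $C\times\mathrm{Alt}_i$. The next statement is the classical bound, applied to constant strategies of Nature.

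**Theorem 1.** *For $\delta<1/2$ and $C\subset\mathcal S_i$, every $\delta$-correct algorithm satisfies*
$$\sup_{\text{Nature in }C}\mathbb E[\tau_\delta]\ge T^\star(C)\,\mathrm{kl}(\delta,1-\delta).$$

*Proof.* Let $N_a(t)$ count the draws of arm $a$. For stationary bandits $\nu,\lambda$, a bounded stopping time $\sigma$ and an event $E$ determined at time $\sigma$,
$$\sum_a\mathbb E_\nu[N_a(\sigma)]\,\mathrm{KL}(\nu_a,\lambda_a)\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_\lambda(E)\big)$$
(Kaufmann et al., 2016; Garivier et al., 2019). Take $\nu\in C$ with $\mathbb E_\nu[\tau_\delta]<\infty$, $\lambda\in\mathrm{Alt}_i$, $\sigma=\tau_\delta\wedge n$ and $E=\{\tau_\delta\le n,\ \hat\imath=i\}$. Then $\mathbb P_\lambda(E)\le\delta$ and $\lim_n\mathbb P_\nu(E)\ge1-\delta$. Let $n\to\infty$ and use $w_a=\mathbb E_\nu[N_a(\tau_\delta)]/\mathbb E_\nu[\tau_\delta]$ in (2). ∎

### 1.3 Intuition: how can one explore a moving bandit?

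Tracking, like any deterministic sampling rule, fails under drift. Take Gaussian Best Arm Identification and a mean vector $\mu$ whose best arm is 1. Nature can predict $A_t$, give that arm the mean $\mu_{A_t}$, and set the other means so that arm 2 is best. The observations have the same law as under $\mu$. The agent therefore returns arm 1 with probability at least $1-\delta$, although arm 2 was best at every round.

A fixed randomized allocation is not enough either. Take Bernoulli Thresholding Bandits with threshold $1/2$. Let $C$ be the convex hull of the $K$ bandits that have one mean equal to $1/2+\Delta$ and all other means equal to $3/4$. On $C$,
$$T^\star(\mu)=\sum_a\frac1{\mathrm{kl}(\mu_a,1/2)}\le\sum_a\frac1{2(\mu_a-1/2)^2}\le\frac1{2\Delta^2}+8K,$$
where the last step uses convexity. Any fixed allocation gives some arm a weight of at most $1/K$, so it loses a factor $K$ as $\Delta\to0$. The allocation must adapt, although past rewards need not predict future ones.

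Our first step is to remove the estimate of $\nu$ from the algorithm. For $w$ with positive entries, let
$$L(w,u,\nu,\lambda)=\sum_aw_a\int\log\frac{u_a}{w_a}\,d\nu_a+1-\langle u,\lambda\rangle .$$
The Donsker–Varadhan formula states that $\mathrm{KL}(P,Q)=\sup_g\{\int g\,dP-\log\int e^g\,dQ\}$, over continuous $g$ (Dupuis and Ellis, 1997, Lemma 1.4.3). Put $u_a=w_ae^{g_a}$ and optimize the additive constant in $g_a$. Since Lipschitz functions are dense, we obtain
$$\sum_aw_a\mathrm{KL}(\nu_a,\lambda_a)=\sup_{u>0\text{ Lipschitz}}L(w,u,\nu,\lambda). \tag{3}$$
We call $u$ a *bet*. The function $L$ is jointly concave in $(w,u)$ and affine in $\nu$. One observation gives an unbiased gradient whatever Nature does. Gradient ascent on $(w,u)$ therefore competes with the best choice for the time-averaged bandit.

One bet can refute a whole convex set of alternatives, but there are many such sets. A second, slower learner puts weight on the sets that are least refuted so far. Finally, the agent does not know the answer, so it maximizes the *sum* over all answers of the evidence in their favor. This keeps the objective concave. It costs nothing, because the evidence for a wrong answer cannot grow in expectation.

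## 2 Gradient Ascent

The algorithm works at an integer resolution $b\ge K$, which grows slowly with time.

**Cells.** For each answer $i$ we use a finite family $(H_j)_{j\in J_i}$ of nonempty compact convex subsets of $\mathcal M$, called cells, with two properties:

- **(a)** every convex subset of $\mathrm{Alt}_i$ is contained in some $H_j$ with $j\in J_i$;
- **(b)** every point of these cells is within distance $2/b$ of $\mathrm{Alt}_i$.

Such a family exists. Cover $\mathcal M$ by finitely many closed balls of radius $1/b$. To each nonempty convex $Q\subset\mathrm{Alt}_i$, associate the convex hull of the balls that meet $Q$. Only finitely many sets arise, and they are compact. Each contains its $Q$ and lies in the closed $2/b$-neighborhood of $Q$, since that neighborhood is convex.

We take the index sets $J_i$ disjoint and write $J=\bigcup_iJ_i$ and $m=|J|$. The support function of a cell is $h_j(u)=\max_{\lambda\in H_j}\langle u,\lambda\rangle$.

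**Bets.** Choose points $y_1,\dots,y_d\in\mathcal Y$ and continuous functions $\varphi_1,\dots,\varphi_d\ge0$ that sum to one, with $\varphi_r$ vanishing outside the ball of radius $1/b$ around $y_r$. Each cell has its own bet $u^j_a=\sum_ru^j_{a,r}\varphi_r$. The agent's variable is $z=(w,(u^j)_{j\in J})$, which ranges over
$$\mathcal Z_b=\{w\in\Sigma_K:\ w_a\ge1/b\ \text{for all }a\}\times[1/b,b]^{mKd}.$$
The starting point $z^\circ$ has $w=\pi$ and all coefficients equal to $1/K$.

When arm $a$ returns $y$, the gain against cell $j$ is
$$x_j(z;a,y)=\log\frac{u^j_a(y)}{w_a}+1-h_j(u^j).$$
It satisfies $|x_j|\le2\log b+Kb\le2b^2$. If $a\sim w$ and $y\sim\nu_a$, its mean is
$$g_j(z,\nu)=\min_{\lambda\in H_j}L(w,u^j,\nu,\lambda),$$
which is concave in $z$ and affine in $\nu$. The *neutral bet* $u^j_a\equiv w_a$ has gain zero.

**Gradient.** Let $q=(q_j)_{j\in J}$ be a probability vector on each $J_i$. Let $\lambda^j\in H_j$ be a measurable choice of maximizer in $h_j(u^j)$. After observing $(A,Y)$, define the vector $\xi$ by
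$$\xi_{w_a}=\frac{\mathbb 1\{A=a\}}{w_a}\sum_jq_j\Big(\log\frac{u_a^j(Y)}{w_a}-1\Big),\qquad 
\xi_{u^j_{a,r}}=q_j\Big(\frac{\mathbb 1\{A=a\}\varphi_r(Y)}{u^j_a(Y)}-\int\varphi_r\,d\lambda^j_a\Big). \tag{4}$$
Its mean is a supergradient of $\sum_jq_jg_j(\cdot,\nu)$ at $z$.

**Schedule.** The numbers $m=m_b$ and $d=d_b$ depend on the resolution. Let $b_\ell$ be the largest integer $b\ge K$ with $b^{10}m_bd_b\le\ell$, or $K$ if there is none. The sequence $b_\ell$ is nondecreasing and tends to infinity.

---

**Algorithm 1**

**Initialization.** Set $Z_i=0$ for all $i\in\mathcal I$.

**Sampling rule.** Epoch $\ell=1,2,\dots$ uses resolution $b=b_\ell$ and consists of $\ell$ blocks of $\ell$ rounds. At its start, set $X_j=0$ for all $j\in J$.

1. At the start of each block, set $z=z^\circ$ and $q_j\propto\exp\big(-X_j/(b^2\ell^{3/2})\big)$, normalized within each $J_i$.
2. At each round, draw $A\sim w$, observe $Y$, and add $x_j(z;A,Y)$ to every $X_j$. Then replace $z$ by the Euclidean projection of $z+\eta\xi$ onto $\mathcal Z_b$, where $\eta=\sqrt{md/\ell}\,/(3p)$.
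3. At the end of the epoch, add $\min_{j\in J_i}X_j-\log m$ to each $Z_i$.

**Stopping rule.** Stop at the end of the first epoch at which $\max_iZ_i\ge\log(p/\delta)$.

**Decision rule.** Return $\hat\imath\in\arg\max_iZ_i$.

---

The sampling rule depends on neither $\delta$ nor $C$. Let $\bar\nu(t)$ be the average of the bandits played during the block that contains round $t$. This block has length about $(3t)^{1/3}$. Our main result is the following.

**Theorem 2.** *Algorithm 1 is $\delta$-correct. Let $C\subset\mathcal S_i$ be compact and convex, and let $f:C\to(0,\infty)$ be continuous with $f<1/T^\star$ on $C$. There is a constant $c$ such that, for all $\delta\in(0,1)$ and all strategies of Nature in $C$,*
$$\mathbb E\Big[\sum_{t=1}^{\tau_\delta}f\big(\bar\nu(t)\big)\Big]\le\log(1/\delta)+c. \tag{5}$$
*In particular, for every such $C$,*
$$\lim_{\delta\to0}\ \sup_{\text{Nature in }C}\ \frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=T^\star(C). \tag{6}$$

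When $C$ is a single point, (6) is the usual asymptotic optimality. Inequality (5) says more than (6), since the algorithm also benefits from periods in which the bandit is easy. The rate $1/T^\star$ cannot be improved at any point. Indeed, by Theorem 1, no $\delta$-correct algorithm satisfies (5) if $f(\nu)>1/T^\star(\nu)$ for some $\nu\in C$.

### 2.1 $\delta$-correctness of Algorithm 1

For the analysis we let the sampling rule run forever. Write $Z_i(\ell)$ for the value of $Z_i$ after epoch $\ell$. Write $\mathbb E_\ell$ for the expectation given everything that happened before epoch $\ell$.

Let $E_i(\ell)$ be the event that, in each of the first $\ell$ epochs, all the bandits of that epoch lie in a single cell of $J_i$. This cell may be random.

**Proposition 1 (Maximal inequality).** *For every strategy of Nature and every $\beta>0$,*
$$\mathbb P\big(\exists\ell:\ E_i(\ell)\text{ holds and }Z_i(\ell)\ge\beta\big)\le e^{-\beta}.$$

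*Proof.* Condition on the past and on $\nu(t)$. If $\nu(t)\in H_j$, the mean of $e^{x_j}$ at round $t$ is
$$\langle u^j,\nu(t)\rangle\, e^{1-h_j(u^j)}\le h_j(u^j)\,e^{1-h_j(u^j)}\le1. \tag{7}$$
Let $B_j$ be the event that all the bandits of epoch $\ell$ lie in $H_j$. Iterating (7) gives $\mathbb E_\ell[\mathbb 1_{B_j}e^{X_j}]\le1$ for the final value of $X_j$. Hence
$$\mathbb E_\ell\Big[\mathbb 1_{\bigcup_{j\in J_i}B_j}\ e^{Z_i(\ell)-Z_i(\ell-1)}\Big]\le\frac1m\sum_{j\in J_i}\mathbb E_\ell\big[\mathbb 1_{B_j}e^{X_j}\big]\le1 .$$
Thus $\mathbb 1_{E_i(\ell)}e^{Z_i(\ell)}$ is a nonnegative supermartingale started at one. Ville's inequality gives the claim. ∎

Suppose that the event in (1) occurs with $\hat\imath=i$. By property (a), $E_i(\ell)$ holds at the stopping epoch $\ell$, and $Z_i(\ell)\ge\log(p/\delta)$. Proposition 1 and a union bound over $i$ prove (1).

### 2.2 Asymptotic Optimality of Algorithm 1

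The value of the game at resolution $b$ is
$$V_b(\nu)=\max_{z\in\mathcal Z_b}\ \sum_{k\in\mathcal I}\ \min_{j\in J_k}g_j(z,\nu).$$
It is continuous in $\nu$, and neutral bets show that it is nonnegative. The algorithm collects this value up to a vanishing error, as we prove in Appendix B.

**Proposition 2 (Progress in one epoch).** *Let $\varepsilon_\ell=7pb^4\sqrt{m_bd_b/\ell}$, where $b=b_\ell$. For every strategy of Nature,*
$$\mathbb E_\ell\Big[\sum_{k\in\mathcal I}\big(Z_k(\ell)-Z_k(\ell-1)\big)\Big]\ge\mathbb E_\ell\Big[\sum_{t\in\text{epoch }\ell}\big(V_{b_\ell}(\bar\nu(t))-\varepsilon_\ell\big)\Big].$$

The discretization loses nothing in the limit, as we prove in Appendix C.

**Proposition 3 (Approximation).** *Let $C$ and $f$ be as in Theorem 2. There is $\varepsilon>0$ such that $V_b\ge f+2\varepsilon$ on $C$ for all large $b$.*

It remains to turn progress into a bound on the stopping time.

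**Proposition 4 (Stopping).** *Let Nature play in a convex set $C$. Assume that, at every resolution and for every $k\neq i$, $C$ lies in a cell of $J_k$. Let $f:C\to[0,F]$ be continuous. Suppose that $\varepsilon>0$ and $\ell_0$ satisfy, for all $\ell\ge\ell_0$,*
$$V_{b_\ell}\ge f+2\varepsilon\ \text{ on }C,\qquad\varepsilon_\ell\le\varepsilon,\qquad6b_\ell^2\le\varepsilon\ell .$$
*Then*
$$\mathbb E\Big[\sum_{t\le\tau_\delta}f(\bar\nu(t))\Big]\le\log\frac p\delta+2b_{\ell_0}^2\ell_0^2+\sum_{\ell<\ell_0}\ell^2(F+\varepsilon+\varepsilon_\ell).$$

*Proof.* Let $k\ne i$, and take $j\in J_k$ with $C\subset H_j$. By (7) and Jensen's inequality, the gains against cell $j$ have nonpositive conditional means. Therefore $\mathbb E_\ell[Z_k(\ell)-Z_k(\ell-1)]\le0$. Proposition 2 thus remains true with only the term $k=i$ on its left side.

Let $\sigma$ be the minimum of the stopping epoch and an integer $n$. Let $t_\ell=1^2+\dots+\ell^2\ge\ell^3/3$ be the last round of epoch $\ell$. The event $\{\ell\le\sigma\}$ is determined before epoch $\ell$, so we may sum the inequalities over $\ell\le\sigma$. Using $\bar\nu(t)\in C$, and $V_b\ge0$ for the early epochs, we get
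$$\mathbb E\Big[\sum_{t\le t_\sigma}f(\bar\nu(t))\Big]+\varepsilon\,\mathbb E[t_\sigma]\le\mathbb E[Z_i(\sigma)]+\sum_{\ell<\ell_0}\ell^2(F+\varepsilon+\varepsilon_\ell).$$
The algorithm has not stopped before epoch $\sigma$. Hence
$$Z_i(\sigma)\le\log\frac p\delta+2b_\sigma^2\sigma^2\le\log\frac p\delta+\varepsilon t_\sigma+2b_{\ell_0}^2\ell_0^2 .$$
Cancel the finite term $\varepsilon\,\mathbb E[t_\sigma]$, and let $n\to\infty$ by monotone convergence. ∎

*Proof of Theorem 2.* Correctness was shown in Section 2.1. Since $C\subset\mathrm{Alt}_k$ for $k\neq i$, property (a) provides the cells required by Proposition 4. For large $\ell$, the schedule gives $\varepsilon_\ell\le7p/b_\ell\to0$ and $b_\ell\le\ell^{1/10}$. Propositions 3 and 4 then give (5).

Taking $f$ equal to a constant $v<1/T^\star(C)$ shows that the upper limit in (6) is at most $1/v$. Let $v$ increase to $1/T^\star(C)$. Theorem 1 gives the matching lower limit. ∎

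## 3 Bounded and Gaussian Rewards

### 3.1 Bounded rewards and convex answer sets

In general the number of cells is enormous. When the answer sets are convex, they can themselves serve as cells.

Let $\mathcal Y=[0,1]$. Let $(O_i)_{i\in\mathcal I}$ be disjoint, nonempty, open and convex sets of mean vectors in $(0,1)^K$. Let $\mathrm{Alt}_i$ consist of the bandits whose mean vector lies in $\bigcup_{k\ne i}\overline O_k$. Fix $\kappa>0$ such that every $\overline O_k$ meets $[\kappa,1-\kappa]^K$. For Best Arm Identification one can take $\kappa=1/2$.

At every resolution, run Algorithm 1 with
$$J_i=\{(i,k):k\ne i\},\qquad H_{(i,k)}=\{\lambda:\operatorname{mean}(\lambda)\in\overline O_k\},\qquad\varphi_1(y)=1-y,\quad\varphi_2(y)=y .$$
A round then costs $p(p-1)$ linear maximizations over the sets $\overline O_k$, plus $O(p^2K+K\log K)$ other operations.

**Theorem 3.** *For this version of Algorithm 1 and any strategy of Nature, the probability of stopping with an answer $\hat\imath$ while all past mean vectors lie in one $\overline O_k$, $k\neq\hat\imath$, is at most $\delta$.*

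*Suppose that Nature plays in a convex set $C$ of bandits with means in $O_i$, and that $T^\star(C)<\infty$. Then, for all $\delta\in(0,1)$ and $\alpha\in(0,1]$,*
$$\mathbb E[\tau_\delta]\le(1+\alpha)\,T^\star(C)\log(1/\delta)+P\big(K,p,1/\kappa,1/\alpha,T^\star(C)\big),$$
*where $P$ is a universal polynomial. The bound of Theorem 1 holds for every algorithm that errs with probability at most $\delta$ on stationary bandits with means in $\bigcup_kO_k$.*

Suppose, for example, that the means stay in an unknown convex set $D\subset O_i$ and that the reward laws are otherwise arbitrary. By data processing, the divergence between two laws on $[0,1]$ is at least the Bernoulli divergence between their means. The optimal constant is therefore the supremum over $D$ of the classical Bernoulli characteristic time.

### 3.2 Gaussian rewards

Now Nature chooses a vector $\mu(t)\in\mathbb R^K$, and arm $a$ has law $\mathcal N(\mu_a(t),1)$. A *drift model* is any family of nonempty sets $D_\theta\subset\mathbb R^K$ with labels $i(\theta)\in\mathcal I$, in which every label is used. An algorithm is *valid* if $\mathbb P(\tau_\delta<\infty,\ \hat\imath\ne i(\theta))\le\delta$ whenever the means stay in $D_\theta$. Three cases are of particular interest:

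- Singletons give the stationary model of Ménard (2019).
- Segments parallel to $(1,\dots,1)$ give a Gaussian version of the shifting means of Zierahn et al. (2026).
- Whole answer sets allow every drift that preserves the answer.

For a probability measure $\rho$ on $\mathbb R^K$, let $\nu^\rho_a=\int\mathcal N(x_a,1)\,\rho(dx)$. For a nonempty compact set $D\subset D_\theta$, define
$$T_{\rm G}(D)^{-1}=\inf_{\rho\text{ on }D}\ \sup_{w\in\Sigma_K}\ \inf_{\rho'}\ \sum_aw_a\mathrm{KL}\big(\nu^\rho_a,\nu_a^{\rho'}\big).$$
Here $\rho'$ ranges over the finitely supported probability measures carried by a single $D_{\theta'}$ with $i(\theta')\ne i(\theta)$.

**Theorem 4.** *For $\delta<1/2$, every valid algorithm has worst-case expected stopping time at least $T_{\rm G}(D)\,\mathrm{kl}(\delta,1-\delta)$ against means that stay in $D$. For every drift model, one instance of Algorithm 1 is valid and satisfies, for all $\theta$ and all nonempty compact $D\subset D_\theta$,*
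$$\lim_{\delta\to0}\ \sup_{\text{means in }D}\ \frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=T_{\rm G}(D).$$

Mixtures of Gaussians are not Gaussian, so validity under drift can cost samples even on stationary data. Take Best Arm Identification with two arms, and allow every drift that preserves the best arm. At a fixed vector $\mu$ with gap $\Delta>0$,
$$T_{\rm G}(\{\mu\})^{-1}=\log2-\mathbb E\log\big(1+e^{-\Delta^2/2-\Delta N}\big),\qquad N\sim\mathcal N(0,1). \tag{8}$$
This is the Jensen–Shannon divergence between the two arms. It is strictly smaller than the stationary rate $\Delta^2/8$, and it never exceeds $\log2$. Theorems 3 and 4 and formula (8) are proved in Appendix A.

## 4 Conclusion

To first order, the only advantage that drift gives Nature is the ability to mix bandits. Once these mixtures are included in the model, the stationary characteristic time describes the sample complexity, and one sampling rule attains it for every compact convex set of moves within an answer set.

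Our results are sharp in their leading term only. The constant in (5) is not explicit, the general algorithm is impractical, and the polynomial in Theorem 3 has a high degree. Finding the best remainder under drift is an open problem. Another is to obtain an efficient algorithm when there are exponentially many answers.

## A Examples

### A.1 Bounded rewards: proof of Theorem 3

The proofs of Propositions 1, 2 and 4 apply to any finite family of compact convex cells and any continuous partition of unity. The correctness claim is therefore Proposition 1 with a union bound over the answers.

**Affine bets suffice.** This is a multi-armed form of the duality of Honda and Takemura (2010). Fix a cell $j=(i,k)$ and a positive continuous bet $u$. The convex sets
$$\{(\operatorname{mean}(\lambda),s):\ \lambda\in\mathcal M,\ s\le\langle u,\lambda\rangle\}\qquad\text{and}\qquad O_k\times(h_j(u),\infty)$$
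are disjoint, so a hyperplane separates them. This hyperplane is not vertical, because the first set projects onto the whole cube and $O_k$ is an open subset of the cube.

Hence there is an affine function $\psi(x)=\psi_0+\sum_a\psi_ax_a$ such that $\langle u,\lambda\rangle\le\psi(\operatorname{mean}(\lambda))$ for all $\lambda$, and $\psi\le h_j(u)$ on $\overline O_k$. Put
$$\tilde u_a(y)=\psi_ay+\max_{y'\in[0,1]}\big(u_a(y')-\psi_ay'\big).$$
Then $\tilde u_a\ge u_a$. Taking Dirac masses for $\lambda$ shows that the $K$ maxima sum to at most $\psi_0$. Therefore $h_j(\tilde u)\le h_j(u)$.

So replacing $u$ by $\tilde u$ does not decrease $g_j$. Dividing $\tilde u$ by $h_j(\tilde u)$ does not decrease it either, because $-\log h\ge1-h$. The resulting bet is affine and positive, with $h_j=1$. Evaluating it at a point of $\overline O_k\cap[\kappa,1-\kappa]^K$ shows that its coefficients are at most $1/\kappa$.

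**Approximation.** Let $\nu\in C$ and $v<1/T^\star(\nu)$. By Lemma 1 in Appendix C, there are a positive $w$ and Lipschitz bets with $g_j>v$ for all $j\in J_i$. Make these bets affine as above, and use neutral bets for the other cells. Call the result $z$.

For $b\ge\max(K,1/\kappa)$, the point $(1-K/b)z+(K/b)z^\circ$ belongs to $\mathcal Z_b$. Each $g_j$ is concave and vanishes at $z^\circ$. Letting $v$ increase gives
$$V_b(\nu)\ge(1-K/b)/T^\star(\nu). \tag{9}$$
Since $V_b$ is finite, this also shows that $T^\star(\nu)>0$.

**Stopping time.** Write $T=T^\star(C)$ and $m=p(p-1)$. Set
$$f\equiv F=\frac1{(1+\alpha)T},\qquad\varepsilon=\frac\alpha{8T},\qquad b_*=\Big\lceil\max\Big(\frac{4K}\alpha,\frac1\kappa,\frac{56pT}\alpha\Big)\Big\rceil,\qquad\ell_0=2mb_*^{10}.$$
Then $b_{\ell_0}=b_*$. For $\ell\ge\ell_0$ the three conditions of Proposition 4 hold:

- by (9), $V_{b_\ell}\ge(1-\alpha/4)/T\ge f+2\varepsilon$;
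- $\varepsilon_\ell\le7p/b_*\le\varepsilon$;
- $\varepsilon\ell\ge\varepsilon b_*b_\ell^2\ge6b_\ell^2$.

For $\ell<\ell_0$ we have $\varepsilon_\ell\le7pb_*^4\sqrt{2m}$. Multiplying the conclusion of Proposition 4 by $(1+\alpha)T$ gives
$$\mathbb E[\tau_\delta]\le(1+\alpha)T\log\frac1\delta+2T\Big(\log p+2b_*^2\ell_0^2+7pb_*^4\sqrt{2m}\,\ell_0^3\Big)+2\ell_0^3 .$$
The remainder is bounded by a polynomial in the stated parameters.

**Lower bound.** Let $\lambda$ have its mean in $\overline O_k$, and let $\lambda'$ have its mean in $O_k$. For $0<s<1$, the mixture $(1-s)\lambda+s\lambda'$ has its mean in $O_k$. Replacing $\lambda$ by this mixture increases each $\mathrm{KL}(\nu_a,\cdot)$ by at most $-\log(1-s)$. The infimum in (2) is therefore the same over the open sets. The proof of Theorem 1 applies using only those alternatives. ∎

### A.2 Gaussian rewards: proof of Theorem 4

Take $\mathcal Y=[-\infty,\infty]$ with the metric $|\arctan y-\arctan y'|$. Let $\Lambda_i$ be the set of bandits $\nu^{\rho'}$, where $\rho'$ is finitely supported in some $D_{\theta'}$ with $i(\theta')\ne i$. Let $\mathrm{Alt}_i$ be the closure of $\Lambda_i$.

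If the means stay in $D_\theta$, the convex hull of Nature's moves lies in $\Lambda_k$ for every $k\ne i(\theta)$. Algorithm 1 is therefore valid by (1).

Fix $D\subset D_\theta$ and let $i=i(\theta)$. The set $C=\{\nu^\rho:\rho\text{ on }D\}$ is compact and convex. It lies in $\mathrm{Alt}_k$ for all $k\ne i$, since finitely supported measures are dense.

**The closure does not change the infimum in (2) for $\nu\in C$.** Let $\nu^{\rho_n}\to\lambda$, with $\nu^{\rho_n}\in\Lambda_i$. Pass to a subsequence along which every marginal $\rho_{n,a}$ converges weakly on $[-\infty,\infty]$.

The Gaussian kernel is continuous and vanishes at infinity. So the density $p_{n,a}$ of $\nu_a^{\rho_n}$ converges pointwise and boundedly, and its limit is the density of the restriction of $\lambda_a$ to $\mathbb R$.

Suppose that $\mathrm{KL}(\nu_a,\lambda_a)<\infty$. Then the limit of $\rho_{n,a}$ gives positive mass to some interval $(-M,M)$. Hence, for some $c>0$ and all large $n$,
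$$c\,e^{-(|y|+M)^2/2}\le p_{n,a}(y)\le1 .$$
The law $\nu_a$ has finite second moment and finite entropy. Dominated convergence gives $\mathrm{KL}(\nu_a,\nu_a^{\rho_n})\to\mathrm{KL}(\nu_a,\lambda_a)$. Applying this to the arms with $w_a>0$ proves the claim.

**The two bounds.** Nature can draw $\mu(t)$ independently from $\rho$ at each round. The agent then faces the stationary bandit $\nu^\rho$. The same holds for every alternative in $\Lambda_i$. The proof of Theorem 1, with $\Lambda_i$ in place of $\mathrm{Alt}_i$, gives the lower bound for every valid algorithm.

If $T_{\rm G}(D)=\infty$, nothing remains to be proved. Otherwise the claim above shows that $C$ does not meet $\mathrm{Alt}_i$ and that $T^\star(C)=T_{\rm G}(D)$. Theorem 2 gives the upper bound. ∎

### A.3 Two Gaussian arms: proof of (8)

Let $\mu_1>\mu_2$ and $\nu_a=\mathcal N(\mu_a,1)$. For $w\in\Sigma_2$, put
$$Q=w_1\nu_1+w_2\nu_2,\qquad I(w)=\sum_aw_a\mathrm{KL}(\nu_a,Q).$$
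The bandit $(Q,Q)$ belongs to $\mathrm{Alt}_1$. Indeed, it is the limit as $s\downarrow0$ of the mixtures of the mean vectors $(\mu_1,\mu_1+s)$ and $(\mu_2,\mu_2+s)$ with weights $w$. So the infimum in (2) is at most $I(w)$.

Conversely, for positive $w$, let $u_a=w_a\,d\nu_a/dQ$. The function $u_1$ is increasing, and $u_2=1-u_1$. For $\lambda\in\Lambda_1$, the law $\lambda_2$ stochastically dominates $\lambda_1$, so $\langle u,\lambda\rangle\le1$. Apply (3) to $u+s$ and let $s\downarrow0$. This gives $\sum_aw_a\mathrm{KL}(\nu_a,\lambda_a)\ge I(w)$.

The mutual information $I(w)$ is concave and symmetric in $w$. Its maximum is thus at $w=(1/2,1/2)$, where it equals the right side of (8). Finally, $Q$ is the unique minimizer of $Q'\mapsto\sum_aw_a\mathrm{KL}(\nu_a,Q')$. The unit-variance Gaussian centered at $(\mu_1+\mu_2)/2$ differs from $Q$ and gives the value $\Delta^2/8$. This proves the strict inequality. ∎

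## B Online Concave Optimization

We use two standard bounds, each valid for every sequence of length $\ell$.

- **Projected gradient ascent** (Zinkevich, 2003). On a compact convex set of diameter at most $\Gamma$, with vectors $\|\xi_t\|_2\le G$ and step $\Gamma/(G\sqrt\ell)$, one has $\sum_t\xi_t\cdot(z-z_t)\le\Gamma G\sqrt\ell$ for every $z$ in the set.
- **Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With at most $m$ experts, losses in an interval of length $B$ and rate $\eta'$, the regret is at most $\log(m)/\eta'+\eta'\ell B^2/8$.

*Proof of Proposition 2.* Since $b\ge K\ge2$, the squared diameter of $\mathcal Z_b$ is at most $2+mKdb^2\le mdb^4$. Since $\sum_jq_j=p$, formula (4) gives
$$\|\xi\|_2\le\|\xi\|_1\le p\big(b(2\log b+1)+b+K\big)\le3pb^2 .$$
Take $\Gamma=b^2\sqrt{md}$ and $G=3pb^2$. The step of Algorithm 1 is then $\Gamma/(G\sqrt\ell)$.

**Within a block.** The weights $q$ are fixed. Write $\Phi(z,\nu)=\sum_jq_jg_j(z,\nu)$, and let $\bar\nu$ be the average bandit of the block. Let $\nabla_t$ be the mean of $\xi_t$ given the past and $\nu(t)$.

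The function $\Phi$ is affine in $\nu$ and concave in $z$. So, for every $z\in\mathcal Z_b$,
$$\ell\,\Phi(z,\bar\nu)-\sum_t\Phi(z_t,\nu(t))\le\sum_t\xi_t\cdot(z-z_t)+(z-z^\circ)\cdot\sum_t(\nabla_t-\xi_t)+\sum_t(\nabla_t-\xi_t)\cdot(z^\circ-z_t).$$
The first term is at most $\Gamma G\sqrt\ell$. The second is at most $\Gamma\|\sum_t(\nabla_t-\xi_t)\|_2$, whose mean is at most $\Gamma G\sqrt\ell$ because martingale increments are orthogonal. The third has mean zero.

These bounds do not depend on $z$. We may therefore maximize over $z$ before taking expectations, even though $\bar\nu$ is random. Moreover $\max_z\Phi(z,\bar\nu)\ge V_b(\bar\nu)$, since $q$ is a probability vector on each $J_k$.

Let $X'_j$ be the total gain against cell $j$ during the block. Then $\sum_jq_jX'_j$ has the same mean as $\sum_t\Phi(z_t,\nu(t))$. We conclude that
$$\mathbb E_\ell\Big[\sum_jq_jX'_j\Big]\ge\ell\,\mathbb E_\ell[V_b(\bar\nu)]-6pb^4\sqrt{md\ell}. \tag{10}$$

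**Across blocks.** On each $J_k$, the vector $q$ follows exponential weights with losses $X'_j\in[-2b^2\ell,2b^2\ell]$ and rate $1/(b^2\ell^{3/2})$. At the end of the epoch, therefore,
$$\min_{j\in J_k}X_j-\log m\ \ge\ \sum_{\text{blocks}}\ \sum_{j\in J_k}q_jX'_j-b^2\ell^{3/2}(\log m+2)-\log m .$$
We have $\log m+2\le2\sqrt m$ and $2(b^2+1)\le b^4$. So the two subtracted terms total at most $b^4\sqrt m\,\ell^{3/2}$.

Sum over the $p$ answers, and apply (10) to each of the $\ell$ blocks. The total loss is at most $7pb^4\sqrt{md}\,\ell^{3/2}=\ell^2\varepsilon_\ell$. ∎

## C Other Proofs

The cells change with the resolution, so we need bets whose regularity does not depend on the cell. For $R\ge1$, let $\mathcal U_R$ be the set of $K$-tuples of $R$-Lipschitz functions from $\mathcal Y$ to $[1/R,R]$. It is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem.

**Lemma 1.** *Let $\nu\in\mathcal S_i$ and $v<1/T^\star(\nu)$. There are a positive $w\in\Sigma_K$, a number $R$ and an open set $U\supset\mathrm{Alt}_i$ with the following property. For every nonempty compact convex $H\subset U$, some $u\in\mathcal U_R$ satisfies*
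$$\min_{\lambda\in H}L(w,u,\nu,\lambda)>v .$$

*Proof.* Replacing $w$ by $(1-s)w+s\pi$ multiplies the infimum in (2) by at least $1-s$. We can therefore choose a positive $w$ for which this infimum exceeds $v$.

Define $\Psi_R(\lambda)=\max_{u\in\mathcal U_R}L(w,u,\nu,\lambda)$. This function is $KR$-Lipschitz in $\lambda$. By (3), it increases to $\sum_aw_a\mathrm{KL}(\nu_a,\lambda_a)$ as $R\to\infty$. The open sets $\{\Psi_R>v\}$ thus increase with $R$ and cover the compact set $\mathrm{Alt}_i$. One of them contains $\mathrm{Alt}_i$, and we call it $U$.

The function $L$ is continuous, concave in $u$ and affine in $\lambda$. The sets $\mathcal U_R$ and $H$ are compact and convex. The minimax theorem (Sion, 1958) gives
$$\max_{u\in\mathcal U_R}\ \min_{\lambda\in H}L(w,u,\nu,\lambda)=\min_{\lambda\in H}\Psi_R(\lambda)>v .\qquad∎$$

*Proof of Proposition 3.* Fix $\nu^\circ\in C$, and choose $s>0$ with $f(\nu^\circ)+4s<1/T^\star(\nu^\circ)$. Apply Lemma 1 to $\nu^\circ$ with $v=f(\nu^\circ)+4s$.

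By property (b) and the compactness of $\mathrm{Alt}_i$, all the cells of $J_i$ lie in $U$ once $b$ is large. Each of them then has a bet $u^j\in\mathcal U_R$ whose mean gain at $\nu^\circ$ exceeds $v$.

Replace $u^j_a$ by $\sum_ru^j_a(y_r)\varphi_r$. This moves it by at most $R/b$ in the uniform norm and keeps its values in $[1/R,R]$. For every $\nu$, the mean gain therefore changes by at most $(R^2+KR)/b$. Use neutral bets for the cells outside $J_i$. For large $b$, the resulting point $z$ belongs to $\mathcal Z_b$.

Before discretization, each $\log u^j_a$ is $R^2$-Lipschitz. Moving from $\nu^\circ$ to $\nu$ thus changes its mean gain by at most $R^2\operatorname{dist}(\nu,\nu^\circ)$. Altogether,
$$V_b(\nu)\ge f(\nu^\circ)+4s-R^2\operatorname{dist}(\nu,\nu^\circ)-\frac{R^2+KR}b .$$
Since $f$ is continuous, $V_b\ge f+s$ for all large $b$ on a neighborhood of $\nu^\circ$ in $C$ that does not depend on $b$. Finitely many such neighborhoods cover $C$. Take $2\varepsilon$ to be the smallest of the corresponding numbers $s$. ∎
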